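# SymRaBitQ at Every Bit Width: A Monotone Mean and Tight Error Rates for Code-to-Code Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

UBASE builds its vector indexes with SymRaBitQ, which estimates an inner product from two $B$-bit codes. Construction runs at $B=5$, but the existing tail bound covers only $B=1$, and the monotonicity of the estimator's mean is stated without proof.

We close both gaps for the unmodified estimator, for every $B$ and every dimension $D\ge400$. First, the mean is strictly increasing in the true inner product, with slope at least $1/2$ when $B\le D/25$. Second, the estimator stays within $O(\sqrt B\,2^{-B}/\sqrt D)$ of its mean with high probability, unless the two vectors are nearly parallel. This order is attained when $D\gtrsim4^B$. We also bound the error for nearly parallel vectors and prove that they are a real exception.

## 1 Introduction

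Graph construction spends most of its time comparing stored vectors with each other. UBASE [1] makes these comparisons on quantized codes, using a symmetric version of the RaBitQ estimator [2, 3]. Write $\rho=\langle o,q\rangle$ for the inner product of two unit vectors and $\hat\rho$ for its estimate. Theorem 1 of [1] states that $\mathbb E\hat\rho$ is a monotone function of $\rho$, and that for one-bit codes and large $D$,

$$
\mathbb P\Big\{|\hat\rho-\mathbb E\hat\rho|>\frac{6\epsilon_0+4}{\gamma_o\gamma_q\sqrt{D-2}}\Big\}\le 8e^{-\epsilon_0^2/2}. \tag{1}
$$

Here $\gamma_o$ and $\gamma_q$ are the cosines between the vectors and their codes.

Two questions remain. Bound (1) does not say what additional bits buy. It also concerns $\mathbb E\hat\rho$, so it controls $\rho$ only if the mean can be inverted stably.

Our contributions are as follows.

- We prove that the mean is strictly increasing at every bit width, and we bound its slope and its bias.
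- We extend (1) to all $B$. Away from nearly parallel pairs, the radius decays like $\sqrt B\,2^{-B}$. Inverting the mean gives the same guarantee around $\rho$ itself.
- We prove a matching variance bound for orthogonal pairs, and we show that the improved rate fails for some nearly parallel pairs.

## 2 Setting & Challenges

### 2.1 Setting

Let $N=2^B-1$ and $\mathcal G=\{-N/2,-N/2+1,\dots,N/2\}^D$. The codebook consists of the points of $\mathcal G$, normalized to unit length. Let $h(x)$ be the largest inner product of $x$ with a codeword. Let $\bar x$ be the codeword attaining it, which is unique almost everywhere.

Fix unit vectors $o,q$ and draw one Haar-random orthogonal matrix $P$. Put $X=P^{\mathsf T}o$ and $Y=P^{\mathsf T}q$. The estimator of [1] is

$$
\hat\rho=\frac{\langle\bar X,\bar Y\rangle}{\gamma_o\gamma_q},\qquad \gamma_o=h(X),\quad\gamma_q=h(Y).
$$

Its law depends on $o,q$ only through $\rho$, so we write $m(\rho)=\mathbb E\hat\rho$. We measure distortion by

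$$
\tau_o=\frac{\sqrt{1-\gamma_o^2}}{\gamma_o},\qquad \sigma^2=\mathbb E\tau_o^2,
$$

and define $\tau_q$ likewise. The letters $C,c$ denote positive universal constants that may change from line to line.

### 2.2 Challenges

- **The two quantization errors are dependent.** Both come from the same rotation. Bounding their inner product by $\tau_o\tau_q$ leaves a term that does not vanish as $D$ grows.
- **Multi-bit encoding couples the coordinates.** The nearest codeword is a coordinatewise rounding at a step size optimized for each vector. The code changes discontinuously with this step.
- **The mean is an oscillating series.** For independent Gaussian projections and a fixed quantizer, the mean is a power series with nonnegative coefficients. On the sphere, the powers become Gegenbauer polynomials, which are not monotone.

**Limitations of existing analyses.** The bounds of [2, 3] keep one operand in full precision. The proof of (1) uses the random-hyperplane identity for signs. The appendix of [1] notes that inversion requires the mean to be one-to-one, but does not prove this.

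## 3 Analysis Overview

**Mean.** A differential equation shows that the oscillating terms cannot cancel the linear term outside a tiny neighborhood of $\rho=\pm1$. Inside that neighborhood we use convexity. The codeword $\bar x$ is the gradient of $h$, and the kinks of $h$ along the coordinate hyperplanes force a large positive slope.

**Tail.** The optimized step solves an estimating equation. Strong convexity of the Gaussian distortion confines it to a short interval. On that interval we control the product of the two errors uniformly and show that its mean barely moves. The last step uses smoothing by the noise that separates $X$ from $Y$, which weakens for nearly parallel pairs.

## 4 Multi-Bit Estimator Guarantees

**Accuracy guarantee.** The cost of nearly parallel pairs is expressed by

$$
\eta=\sqrt B\,\exp\!\big(-c\,4^B(1-\rho^2)/B\big).
$$

**Theorem 1 (Multi-Bit SymRaBitQ Estimator).** *Let $D\ge400$ and $B\ge1$.*

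*(a) The mean $m$ is continuous, odd and strictly increasing on $[-1,1]$, and*
$$|m(\rho)-\rho|\le\sigma^2\le CB4^{-B}.$$
*If $B\le D/25$, then $m'\ge1/2$ on $(-1,1)$.*

*(b) For every $\rho$ and every $\epsilon_0>0$,*

$$
\mathbb P\left\{|\hat\rho-m(\rho)|>\frac{C\epsilon_0\big(\sqrt{1-\gamma_o^2}+\sqrt{1-\gamma_q^2}+\sigma+\eta\big)}{\gamma_o\gamma_q\sqrt D}\right\}\le8e^{-\epsilon_0^2/2}. \tag{2}
$$

By Lemma 1 below, the bound takes a short form at any fixed confidence level:

$$
|\hat\rho-m(\rho)|=O\Big(\frac{\sqrt B\,2^{-B}}{\sqrt D}\Big)\qquad\text{whenever } 1-\rho^2\ge CB^24^{-B}.
$$

*Proof.* See Appendices B and C. ∎

**Remark 1 (Calibration).** Clip $\hat\rho$ to $[m(-1),m(1)]$ and apply $m^{-1}$ to obtain $\tilde\rho$. For $B\le D/25$, part (a) gives $|\tilde\rho-\rho|\le2|\hat\rho-m(\rho)|$. So (2), with its radius doubled, bounds the distance from $\tilde\rho$ to the true inner product. The map $m$ depends only on $D$ and $B$.

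**Remark 2 (Relation to RaBitQ).** With $q$ in full precision, the estimator has variance $(1-\rho^2)\sigma^2/(D-1)$. For fixed $|\rho|<1$, quantizing both operands therefore keeps the same order of fluctuation.

**Tightness.** The main term of (2) has the right order, and $\eta$ cannot be deleted.

**Theorem 2 (Lower Bounds).**

*(a) For $\rho=0$ and every $B$,*
$$\operatorname{Var}\hat\rho\ge(2-CD^{-1/2})\,\sigma^2/D.$$
*Moreover, $\sigma^2\ge cB4^{-B}$ when $D\ge C4^B$.*

*(b) Let $D=2^{5B}$ and $B\to\infty$. There are inner products with $1-\rho\asymp B4^{-B}$ for which*

$$
\mathbb P\big\{|\hat\rho-m(\rho)|>2^{-3B/4}/\sqrt D\big\}\ge\tfrac13-o(1).
$$

*Proof.* See Appendix D. ∎

**Remark 3 (Scope).** We do not compute the constants in (2), so at $B=1$ we recover the order of (1) without improving its numerical constant. Theorem 2(b) shows that an extra term is needed, but not that $\eta$ is the smallest possible one. All results assume a Haar rotation.

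## 5 Lessons

**Lesson 1: Calibrate in high dimension.** The bias at $\rho=1$ is exactly $\sigma^2$. It persists as $D$ grows, while the fluctuation vanishes.

**Lesson 2: Per-vector scaling has a cost on near-duplicates.** Two close vectors can receive slightly different step sizes. This random mismatch changes how strongly their rounding errors agree, and it is the source of Theorem 2(b).

## 6 Related Work

**One quantized operand.** DRIVE and EDEN [4] and RaBitQ [2, 3] rescale a rotated code to remove its bias. Ann, Lee and Oh [5] compare the mean squared errors of such estimators. Tepper, Teofili and Veasey [6] refine the scale-and-round description of [3], identify the optimal scale as a fixed point, and compute the limiting distortion. We use that description.

**Two quantized operands.** The closest result is Theorem 1 of [1]. Li and Slawski [7] study products of quantized Gaussian projections, and Li and Li [8] prove that their mean is monotone for stair-shaped quantizers. Both assume independent projections and fixed quantizers. Ordentlich and Polyanskiy [9] construct different, lattice-based codes for matrix products.

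**Tools.** Na and Neuhoff [10] proved that the Gaussian distortion of an even-level uniform quantizer is convex in the step. Lemma 5 is a quantitative form. Lemma 2 uses Sonin's method [11]. The density comparison in Lemma 4 follows the approach to finite de Finetti theorems in [12].

## 7 Conclusion

SymRaBitQ has an invertible mean at every bit width when $D\ge400$. Away from nearly parallel pairs, it fluctuates at the rate of the estimator that keeps one operand exact. The exact worst-case rate for nearly parallel pairs remains open.

## References

[1] Y. Tian et al. UBASE: An AI Search Engine for Trillion-Scale Vector Data Management at ByteDance. arXiv:2608.30607, 2026.

[2] J. Gao and C. Long. RaBitQ: Quantizing High-Dimensional Vectors with a Theoretical Error Bound for Approximate Nearest Neighbor Search. SIGMOD, 2024.

[3] J. Gao et al. Practical and Asymptotically Optimal Quantization of High-Dimensional Vectors in Euclidean Space for Approximate Nearest Neighbor Search. SIGMOD, 2025.

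[4] S. Vargaftik et al. DRIVE, NeurIPS, 2021; EDEN, ICML, 2022.

[5] H. Ann, J. Lee and M. Oh. Block-Sphere Vector Quantization. arXiv:2605.19972, 2026.

[6] M. Tepper, T. Teofili and T. Veasey. Configuring Project-then-Quantize Embedding Compression: An Exact Distortion-Rate Law and Recall Prediction. arXiv:2612.17664, 2026.

[7] P. Li and M. Slawski. Simple Strategies for Recovering Inner Products from Coarsely Quantized Random Projections. NeurIPS, 2017.

[8] X. Li and P. Li. Random Projections with Asymmetric Quantization. NeurIPS, 2019.

[9] O. Ordentlich and Y. Polyanskiy. Optimal Quantization for Matrix Multiplication. arXiv:2410.13780, 2024.

[10] S. Na and D. Neuhoff. On the Convexity of the MSE Distortion of Symmetric Uniform Scalar Quantization. IEEE Trans. Inf. Theory, 2018.

[11] G. Szegő. *Orthogonal Polynomials*. AMS, 1975.

[12] P. Diaconis, M. Eaton and S. Lauritzen. Finite de Finetti Theorems in Linear Models and Multivariate Analysis. Scand. J. Statist., 1992.

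[13] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[14] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

[15] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] H. Warren. Lower Bounds for Approximation by Nonlinear Manifolds. Trans. AMS, 1968.

# Appendix

## A Background

Negating $q$ negates $\hat\rho$, so we assume $\rho=\cos\theta\ge0$. Put $\omega=\sqrt B\,2^{-B}$. We use three standard facts.

**(F1)** [13] A uniform unit vector $W\in\mathbb R^n$ satisfies $\mathbb P\{|W_1|>s\}\le2e^{-ns^2/2}$. Except with probability $2e^{-t}$, a 1-Lipschitz function of $W$ is within $C\sqrt{t/n}$ of its mean. For a standard Gaussian vector, the radius is $C\sqrt t$.

**(F2)** [14] Let $G_k$ be the Gegenbauer polynomial for $S^{D-1}$ with $G_k(1)=1$, and let $\lambda_k=k(k+D-2)$. Its zeros lie in $(-1,1)$. On $[-1,1]$ we have $|G_k|\le1$, $|G_k'|\le\lambda_k/(D-1)$ and

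$$
(1-\rho^2)G_k''-(D-1)\rho G_k'+\lambda_kG_k=0. \tag{3}
$$

If $f=\sum f_k$ is an expansion in spherical harmonics, then $\mathbb E[f(Y)\mid X]=\sum G_k(\rho)f_k(X)$. The spherical gradient of $f$ has mean square $\sum\lambda_k\|f_k\|_2^2$.

**(F3)** [15, Theorem 2.6.7 and Corollary 2.2.8] Let a function class have pseudo-dimension at most $V\ge1$ and envelope $U$. For fixed points $z_i$ and independent random signs $\varepsilon_i$,
$$\mathbb E\sup_f\Big|\sum\varepsilon_if(z_i)\Big|\le C\Big(V\sum U(z_i)^2\Big)^{1/2}.$$

**Error decomposition.** Write $Y=\cos\theta\,X+\sin\theta\,W$, where $W$ is uniform on the unit sphere of $X^\perp$. For unit $x$, put $w(x)=\bar x/h(x)-x$. Then $w(x)\perp x$, $\|w(X)\|=\tau_o$ and

$$
\hat\rho=\rho+L_1+L_2+\langle w(X),w(Y)\rangle,\qquad L_1=\langle w(X),Y\rangle,\quad L_2=\langle X,w(Y)\rangle. \tag{4}
$$

Given $X$, the term $L_1$ has mean zero and variance $(1-\rho^2)\tau_o^2/(D-1)$. The same holds for $L_2$ given $Y$. By (F1), except with probability $4e^{-t}$,

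$$
|\hat\rho-\rho|\le(\tau_o+\tau_q)\sqrt{2t/(D-1)}+\tau_o\tau_q. \tag{5}
$$

Put $u=X-\gamma_o\bar X$ and $v=Y-\gamma_q\bar Y$. Then $\|u\|=\sqrt{1-\gamma_o^2}$ is the distance from $X$ to the cone $\bigcup_{\Delta>0}\Delta\mathcal G$.

**Scalar rounding.** A step $\Delta$ always comes with the top level $a=N\Delta/2$, and likewise for $a'$, $\hat a$ and $a_\pm$. Let $Q_\Delta$ round to the nearest of $\pm\Delta/2,\pm3\Delta/2,\dots,\pm a$. Its error splits as

$$
r_\Delta(x)=x-Q_\Delta(x)=s_\Delta(x)+\kappa_a(x),\qquad \kappa_a(x)=\operatorname{sign}(x)(|x|-a)_+ .
$$

The rounding part $s_\Delta$ vanishes outside $[-a,a]$. Inside, it equals the sawtooth

$$
z_\Delta(x)=x-\Delta\big(\lfloor x/\Delta\rfloor+\tfrac12\big)=-\frac\Delta\pi\sum_{j\ge1}\frac{\sin(2\pi jx/\Delta)}{j}\quad\text{(a.e.)},
$$

so $|s_\Delta|\le\Delta/2$.

**Lemma 1 (Distortion).**

*(i) Always $\tau_o^2\le\min(D,4D/N^2)$. Also $\sigma^2\le2$.*

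*(ii) For $t\ge1$, except with probability $Ce^{-t}$,*
$$\|u\|\le C2^{-B}\sqrt{B+t}\quad\text{and}\quad\big|\|u\|-\mathbb E\|u\|\big|\le C\sqrt{t/D}.$$

*(iii) $\mathbb E\|u\|\le C\omega$ and $\mathbb E\tau_o^4\le C\omega^4$.*

*Proof.* (i) The codebook contains the sign codebook, so $\gamma_o\ge\|X\|_1/\sqrt D\ge D^{-1/2}$. As in [1], Hölder's inequality gives $\gamma_o^{-2}\le D\sum X_i^4$. Hence $\mathbb E\gamma_o^{-2}\le3$, and Jensen's inequality gives $\mathbb E\gamma_o^{-8}\le C$.

Next take $\Delta=2/N$ and round each coordinate of $X$ away from zero, to obtain $y\in\Delta\mathcal G$. Then $\langle y,X\rangle\ge1$ and $\|y-X\|\le\Delta\sqrt D$. So the tangent of the angle between $y$ and $X$ is at most $2\sqrt D/N$.

(ii) For any $\Delta$,
$$\|u\|^2\le\frac{\Delta^2}4+\frac1D\sum_i\kappa_a(\sqrt DX_i)^2.$$
By (F1), the last term has mean at most $4e^{-a^2/2}$. Choose $a^2=4B+2t$ and apply Markov's inequality. The second claim is (F1), since distance to a set is 1-Lipschitz.

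(iii) Part (ii) gives $\mathbb E\|u\|^8\le C\omega^8$. Apply Cauchy–Schwarz to $\tau_o^4=\|u\|^4\gamma_o^{-4}$. ∎

## B Proof of Theorem 1(a)

The map $w$ is odd. The matrix $\mathbb E[w(X)X^{\mathsf T}]$ commutes with signed permutations and has trace zero, so it vanishes. Thus $w$ has harmonics only in odd degrees $k\ge3$. By (4) and (F2),

$$
m(\rho)=\rho+\sum_{k\ge3\text{ odd}}b_kG_k(\rho),\qquad b_k\ge0,\quad\sum b_k=\sigma^2. \tag{6}
$$

With Lemma 1(iii), this gives continuity, oddness and the bias bound. We bound the slope first away from $\rho=1$ and then near it.

**Lemma 2.** *Let $\varepsilon_D=D(4/5)^{(D-3)/2}$. For odd $k\ge3$ and $0\le\rho<1$,*

$$
(1-\rho^2)|G_k'(\rho)|\le D\qquad\text{and}\qquad G_k'(\rho)\ge-\max\Big(\frac14,\ \frac{\varepsilon_D}{1-\rho^2}\Big).
$$

*Proof.* Write $G=G_k$, $\lambda=\lambda_k$, $n=D-2$ and $\nu=\lambda/(D-1)\ge k$. Define $\theta_*\in(0,\pi/2)$ by $\tan\theta_*=n/(2\sqrt\lambda)$, and put $\rho_*=\cos\theta_*$.

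*The range $\rho\ge\rho_*$.* By (3), the function $R(\theta)=\sin\theta\,G'(\cos\theta)/G(\cos\theta)$ satisfies
$$R(0)=0,\qquad R'=\lambda-nR\cot\theta+R^2.$$
If $R$ first reached $\sqrt\lambda$ at some $\theta<\theta_*$, then $R'<0$ there, which is impossible. So $R\le\sqrt\lambda$ and $G>0$ on this range.

By interlacing of zeros, $G'$ and $G''$ are also positive here. Then (3) gives $\rho G'\ge\nu G$, and integrating gives $G(\rho_*)\le\rho_*^\nu$. Put $Z=(1-\rho^2)G'$. On this range, $0\le Z\le\sqrt\lambda\sin\theta_*\le n/2$.

*The range $\rho\le\rho_*$.* Equation (3) gives $Z'=(D-3)\rho G'-\lambda G$ and

$$
(1-\rho^2)Z''-(D-3)\rho Z'+\mu Z=0,\qquad \mu=\lambda-(D-3)\frac{1+\rho^2}{1-\rho^2}.
$$

The function $\mu$ is decreasing, and $\mu(\rho_*)\ge\lambda-\lambda/3-8\lambda/n\ge\lambda/3$. Therefore $S=Z^2+(1-\rho^2)Z'^2/\mu$ satisfies

$$
S'=Z'^2\Big(\frac{2(D-4)\rho}{\mu}-\frac{(1-\rho^2)\mu'}{\mu^2}\Big)\ge0\quad\text{on }[0,\rho_*].
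$$

At $\rho_*$, the bound $0\le R\le\sqrt\lambda$ gives $|Z|\le\sqrt\lambda\sin\theta_*\,G$ and $|Z'|\le\lambda G$. Hence $S(\rho_*)\le4\lambda\sin^2\theta_*\,G(\rho_*)^2$, and

$$
|Z|\le n\rho_*^{\,1+\nu}\quad\text{on }[0,\rho_*].
$$

This proves the first claim.

*Evaluating the bound.* Put $n'=n^2/(n+1)\ge D-3$, so that $\rho_*^{-2}=1+n'/(4\nu)$. The function $\xi(\nu)=(1+n'/(4\nu))^{(\nu-1)/2}$ is increasing. Dividing the last display by $\sin^2\theta_*$ gives $|G'|\le5\nu/\xi(\nu)$ on $[0,\rho_*]$. There are four cases.

- If $k=3$, then $G_3=((D+2)\rho^3-3\rho)/(D-1)$, so $G_3'\ge-3/(D-1)$.
- If $5\le\nu\le20$, then $5\nu/\xi(\nu)\le100/(1+397/20)^2<1/4$.
- If $20\le\nu\le n'$, then $5\nu/\xi(\nu)\le5n'/(1+n'/80)^9<1/4$.
- If $\nu\ge n'$, then $|Z|\le n(5/4)^{-n'/2}\le\varepsilon_D$, because $(1+n'/(4\nu))^\nu$ increases with $\nu$. ∎

By Lemma 2, the series (6) can be differentiated termwise on $(-1,1)$. Since $\sigma^2\le2$,

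$$
m'(\rho)\ge\tfrac12\qquad\text{whenever}\qquad\sin^2\theta\ge2\sigma^2\varepsilon_D. \tag{7}
$$

**Lemma 3.** *If $f$ and $g$ are convex and positively homogeneous of degree one, then $\mathbb E\langle\nabla f(X),\nabla g(Y)\rangle$ is nondecreasing in $\rho$.*

*Proof.* Average $f$ and $g$ over rotations, using smooth densities that concentrate at the identity. This preserves the hypotheses, and the gradients converge boundedly almost everywhere. So we may assume that both functions are smooth away from $0$.

We have $\partial_\theta Y=(\rho Y-X)/\sin\theta$ and $\nabla^2g(Y)Y=0$. The derivative in $\rho$ is therefore

$$
(1-\rho^2)^{-1}\,\mathbb E\langle\nabla f(X),\nabla^2g(Y)X\rangle .
$$

Given $Y$, the Hessian is a nonnegative combination of matrices $yy^{\mathsf T}$ with unit $y\perp Y$. Let $X'$ be the reflection of $X$ in $y^\perp$. It has the same conditional law as $X$, and convexity gives $\langle\nabla f(X)-\nabla f(X'),X-X'\rangle\ge0$. Hence $\mathbb E[\partial_yf(X)\langle y,X\rangle\mid Y]\ge0$. ∎

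**A convex surrogate for $\log h$.** Let $\tau_*$ be the largest possible value of $\tau_o$, and let $A=1+\frac32\tau_*^2$. On the sphere put $\psi=A+\log h$, so that $0\le\psi\le A$. Let $H$ be the homogeneous extension of $\psi$ of degree one. On the sphere, the spherical gradient of $\psi$ is $w$, so $\nabla H(x)=\psi(x)x+w(x)$.

We claim that $H-h$ is convex. It suffices to show that $f=A+\log h-h$ satisfies $f''+f\ge0$, as a distribution, on each great circle. On such a circle, $h''=-h$ and $h'^2\le1-h^2$ between finitely many breakpoints, and $h'$ jumps upward at each breakpoint. Thus $f'=(1/h-1)h'$ jumps upward too. Between breakpoints,

$$
f''+f=A-1+\log h-h'^2/h^2\ge A-1-\tfrac12\tau_*^2-\tau_*^2=0 .
$$

Every coordinate of every codeword $y$ has magnitude at least $1/(N\sqrt D)$. By sign symmetry,

$$
h(x)-\frac{\|x\|_1}{N\sqrt D}=\max_y\sum_i\Big(|y_i|-\frac1{N\sqrt D}\Big)|x_i|,
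$$

which is convex. So $H$ is $\|x\|_1/(N\sqrt D)$ plus a convex homogeneous function.

Put $\Theta(\rho)=\mathbb E\langle\nabla H(X),\nabla H(Y)\rangle$. The random-hyperplane identity gives $\mathbb E\langle\operatorname{sign}X,\operatorname{sign}Y\rangle=\frac{2D}\pi\arcsin\rho$. By Lemma 3,

$$
\Theta(\rho)-\frac{2}{\pi N^2}\arcsin\rho\quad\text{is nondecreasing.} \tag{8}
$$

**The slope near $\rho=1$.** Put $\Psi(\rho)=\mathbb E[\psi(X)\psi(Y)]=\sum\beta_jG_j(\rho)$. By (F2), $\beta_j\ge0$ and $\sum\lambda_j\beta_j=\sigma^2$. Differentiating in $\theta$ gives $\mathbb E[\psi(X)\langle X,w(Y)\rangle]=(1-\rho^2)\Psi'$. Hence

$$
\Theta=\rho\Psi+2(1-\rho^2)\Psi'+m-\rho .
$$

Differentiate, and use (3) and $|\Psi'|\le\sigma^2/(D-1)$:

$$
\Theta'-m'+1=\Psi+(2D-5)\rho\Psi'-2\sum\lambda_j\beta_jG_j\le A^2+4\sigma^2 .
$$

By Lemma 1(i), treating $B=1$ and $B\ge2$ separately,
$$A^2-1+4\sigma^2\le\tau_*^2\big(7+\tfrac94\tau_*^2\big)\le5D^2/N^2.$$
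Combining this with (8) gives

$$
m'(\rho)\ge\frac1{N^2}\Big(\frac2{\pi\sin\theta}-5D^2\Big)\ge\frac1{8N^2\sin\theta}\qquad\text{if }0<\sin\theta\le\frac1{10D^2}. \tag{9}
$$

**Joining the ranges.** We have $\varepsilon_{400}<3\cdot10^{-17}$. The quantities $400D^4\varepsilon_D$ and $128D\,4^{D/25}\varepsilon_D$ are below $1$ at $D=400$ and decrease afterwards.

The first bound shows that (7) applies when $\sin\theta\ge1/(10D^2)$. With (9), this gives $m'>0$ throughout $(-1,1)$.

Now let $B\le D/25$. The second bound and $\sigma^2\le4D/N^2$ show that (7) also applies when $\sin\theta\ge1/(4N^2)$. Below both thresholds, (9) gives $m'\ge1/2$. ∎

## C Proof of Theorem 1(b)

Put $x=\sqrt DX$ and $y=\sqrt DY$, and write $\mathbb Af=D^{-1}\sum_if(x_i,y_i)$. Let $(g,g')$ be a standard Gaussian pair with correlation $\rho$. Expectations and norms of scalar functions refer to this pair. Let $\varphi$ and $\bar\Phi$ be the Gaussian density and upper tail.

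Put $p(a)=2\bar\Phi(a)$ and $M_j(a)=\mathbb E|\kappa_a(g)|^j$. The usual Gaussian tail estimates give

$$
M_1(a)\le p(a)\le C(1+a^2)M_2(a),\qquad M_2(a)\ge c\,e^{-Ca^2}. \tag{10}
$$

### C.1 Two Preliminary Lemmas

**Lemma 4 (Empirical averages).** *For $t\ge1$, each statement below holds except with probability $Ce^{-t}$.*

*(i) If $f$ is $\Lambda$-Lipschitz, then $|(\mathbb Af^2)^{1/2}-\|f\|_2|\le C\Lambda\sqrt{t/D}$.*

*(ii) If a class has pseudo-dimension at most $V$ and a $\Lambda$-Lipschitz envelope $U$, then*
$$\sup_f|\mathbb Af-\mathbb Ef|\le C\sqrt{(V+t)/D}\,\big(\|U\|_2+\Lambda\sqrt{t/D}\big).$$

*Proof.* First consider $n$ independent copies of $(g,g')$, with $n$ in place of $D$. Statement (i) is Gaussian concentration. For (ii), symmetrize in $L^t$. Given the sample, (F3) and bounded differences bound the $L^t$ norm of the symmetrized supremum by $C\sqrt{(V+t)/n}$ times the empirical $L^2$ norm of $U$. Apply (i) to $U$, and then Markov's inequality.

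To transfer this to the sphere, note that $\sqrt D\,(X,W)$ is a standard Gaussian $D\times2$ matrix conditioned to have Gram matrix $DI$. The Gram matrix of $k$ Gaussian rows has the Wishart density

$$
\mathcal W_k(S)=\frac{(\det S)^{(k-3)/2}e^{-\operatorname{tr}S/2}}{4\pi\,(k-2)!}.
$$

So the density of any $n\le\lceil D/2\rceil$ conditioned rows, relative to independent Gaussian rows, is at most $\max\mathcal W_{D-n}/\mathcal W_D(DI)$. The maximum occurs at $(D-n-3)I$, and Stirling's formula bounds the ratio by $C$. Apply the independent case to each half of the coordinates and combine the two halves. ∎

The nested family $\{|\kappa_a|\}$ has pseudo-dimension $1$. Every other class below has at most three real parameters. For each sample point, $O(N)$ planes cut the parameter space into cells on which the function value is rational of bounded degree. By Warren's bound [16], $n$ points then admit at most $(CnN)^C$ threshold patterns. These classes therefore have pseudo-dimension at most $CB$.

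Put $d(\Delta)=\mathbb E\,r_\Delta(g)^2$ and $\ell_\Delta=r_\Delta Q_\Delta/\Delta$. Differentiating under the expectation gives $d'(\Delta)=-2\,\mathbb E\ell_\Delta$.

**Lemma 5 (Strong convexity).** *For all $\Delta>0$, we have $d''\ge1/6$ and $|d''-N^2p(a)/2|\le C$. Consequently, for $\Delta_-\le\Delta_+$,*

$$
d'(\Delta_+)-d'(\Delta_-)\ge c\big[\Delta_+-\Delta_-+N\big(M_2(a_-)-M_2(a_+)\big)\big].
$$

*Proof.* Let $K=2^{B-1}$. Summing over the thresholds gives

$$
\mathbb E[gQ_\Delta]=\Delta\sum_{|k|<K}\varphi(k\Delta),\qquad \mathbb EQ_\Delta^2=\Delta^2\Big(\frac14+4\sum_{k=1}^{K-1}k\bar\Phi(k\Delta)\Big).
$$

Therefore

$$
d''=\frac12+\frac4\Delta\sum_{k=1}^{K-1}\chi(k\Delta),\qquad\chi(x)=\big(x^2\bar\Phi(x)\big)'=x\varphi(x)\Big(\frac{2\bar\Phi(x)}{\varphi(x)}-x\Big).
$$

The Mills ratio is decreasing, so $\chi$ is first positive and then negative on $(0,\infty)$. Thus $d''$ is at least the smaller of its values at $K=1$ and $K=\infty$. At $K=1$ it equals $1/2$. At $K=\infty$, the Fourier series of $z_\Delta^2$ gives

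$$
d(\Delta)=\frac{\Delta^2}{12}+\sum_{j\ge1}\frac{\Delta^2}{\pi^2j^2}e^{-2\pi^2j^2/\Delta^2}.
$$

Each summand is convex in $\Delta$, so $d''\ge1/6$.

The midpoint rule gives $\Delta\sum_{k=1}^{K-1}\chi(k\Delta)=a^2\bar\Phi(a)+O(\Delta^2)$, because $\chi''$ is integrable. This is the second claim.

Together, the two claims give $d''\ge c(1+N^2p(a))$. Integrate this, using $\frac{d}{d\Delta}M_2(a)=-NM_1(a)$ and (10). ∎

### C.2 The Main Range

**Proposition 6.** *There are universal constants $c_0\le1\le C_1$ with the following property. Let $1\le t\le c_0\omega^2D$. Except with probability $C_1e^{-t}$, we have $\|u\|\ge c\omega$, and $\hat\rho$ lies in a deterministic interval of length $C(\omega+\eta)\sqrt{t/D}$.*

*Proof.* In this range, $\sqrt{t/D}\le\sqrt{c_0}\,\omega$ and $(B+t)/D\le2Bt/D\le c_0$. We apply Lemmas 1 and 4 a bounded number of times and work on the intersection of the resulting events.

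The point $\sqrt D\gamma_o\bar X$ is the nearest point to $x$ in the cone $\bigcup_\Delta\Delta\mathcal G$. So almost surely it equals $Q_{\hat\Delta}(x)$ for a step $\hat\Delta$, and it is orthogonal to its residual. That is,

$$
\sqrt D\,u=r_{\hat\Delta}(x),\qquad\mathbb A\,\ell_{\hat\Delta}(x)=0,\qquad\mathbb A\,Q_{\hat\Delta}(x)^2=\gamma_o^2 .
$$

Define $\hat\Delta'$ from $y$ in the same way. Steps 1 and 2 apply to both steps.

**Step 1: Coarse location of the step.** The last identity gives $\hat\Delta/2\le\gamma_o\le\hat a$. Also $\gamma_o\ge\mathbb A|x|\ge1/2$ by Lemma 4(ii). Hence $\hat\Delta\le2$ and $\hat a\ge1/2$. By Lemma 1,

$$
\mathbb As_{\hat\Delta}^2+\mathbb A\kappa_{\hat a}^2=\|u\|^2\le C_2^2\omega^2
$$

for a universal constant $C_2$.

Let $a_0$ be the least $a\ge1/2$ with $M_2(a)^{1/2}\le(C_2+1)\omega$. By (10), $a_0\ge c\sqrt B$. If $a_0>1/2$ and $c_0$ is small, Lemma 4(i) gives $\mathbb A\kappa_{a_0}^2>C_2^2\omega^2$. So in either case $\hat a\ge a_0$.

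For $\Delta\le2$ and $a\ge1/2$ we have $\mathbb Es_\Delta^2\ge c\Delta^2$. To see this, integrate up to the first multiple of $\Delta/2$ that is at least $1/2$. Lemma 4(ii), applied to the bounded class $\{s_\Delta^2/\Delta^2\}$, now gives $c\hat\Delta^2\le\|u\|^2$.

It follows that $\|u\|\ge c\omega$, and that $\hat\Delta$ lies in a deterministic closed interval $J\subset(0,2]$ on which

$$
\Delta\asymp\omega,\qquad a_0\le a\le C\sqrt B,\qquad M_2(a)\le C\omega^2,\qquad p(a)\le CB\omega^2. \tag{11}
$$

**Step 2: Fine location of the step.** Write
$$\ell_\Delta=s_\Delta Q_\Delta/\Delta+\tfrac N2|\kappa_a|.$$
For $\Delta\in J$, the first term has envelope $(|x|+1)/2$, and $|\kappa_a|$ has envelope $|\kappa_{a_0}|$. Since $\mathbb A\ell_{\hat\Delta}=0$, Lemma 4(ii) gives

$$
|d'(\hat\Delta)|\le C\sqrt{(B+t)/D}+CN\omega\sqrt{t/D}\le C\sqrt{Bt/D}.
$$

The points of $J$ satisfying this inequality form a deterministic interval $I=[\Delta_-,\Delta_+]$. By Lemma 5,

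$$
\Delta_+-\Delta_-\le C\sqrt{Bt/D},\qquad M_2(a_-)-M_2(a_+)\le C\omega\sqrt{t/D}. \tag{12}
$$

**Step 3: The product of the errors.** We have
$$\langle u,v\rangle=\mathbb A[\kappa_{\hat a}(x)\kappa_{\hat a'}(y)]+\mathbb Af_{\hat\Delta,\hat\Delta'},$$
where

$$
f_{\Delta,\Delta'}(x,y)=s_\Delta(x)s_{\Delta'}(y)+s_\Delta(x)\kappa_{a'}(y)+\kappa_a(x)s_{\Delta'}(y).
$$

Consider the clipping product first. Put $\alpha_\pm=|\kappa_{a_\pm}(x)|$ and $\beta_\pm=|\kappa_{a_\pm}(y)|$. Since $|\alpha_+-\beta_+|\le|\alpha_--\beta_-|$, all $a,a'\in[a_-,a_+]$ satisfy

$$
|\kappa_a(x)\kappa_{a'}(y)-\kappa_{a_-}(x)\kappa_{a_-}(y)|\le\alpha_-\beta_--\alpha_+\beta_+\le\tfrac12(\alpha_-^2-\alpha_+^2+\beta_-^2-\beta_+^2).
$$

By Lemma 4(i), (11) and (12), the right side has empirical average at most $C\omega\sqrt{t/D}$. Apply Lemma 4(i) also to $\kappa_{a_-}(x)\pm\kappa_{a_-}(y)$ and polarize. This puts $\mathbb A[\kappa_{a_-}(x)\kappa_{a_-}(y)]$ within $C\omega\sqrt{t/D}$ of its Gaussian mean.

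On $J^2$, the class $\{f_{\Delta,\Delta'}\}$ has envelope $C\omega(\omega+|\kappa_{a_0}(x)|+|\kappa_{a_0}(y)|)$. By Lemma 4(ii), its uniform deviation is at most $C\omega^2\sqrt{(B+t)/D}\le C\omega\sqrt{t/D}$.

Writing $\Gamma(\Delta,\Delta')=\mathbb Ef_{\Delta,\Delta'}$, we conclude that

$$
\langle u,v\rangle=\text{const}+\Gamma(\hat\Delta,\hat\Delta')+O\big(\omega\sqrt{t/D}\big). \tag{13}
$$

**Step 4: Sensitivity of $\Gamma$.** We show that on $J^2$,

$$
|\partial_\Delta\Gamma|\le C\big(2^{-B}+e^{-c(1-\rho^2)/\omega^2}\big). \tag{14}
$$

We may assume $\rho<1$, since the resulting Lipschitz bound passes to $\rho=1$ by continuity. Let $Tf(x)=\mathbb E[f(g')\mid g=x]$. This operator is a contraction on every Gaussian $L^p$ space. Put $\psi_1=Tz_{\Delta'}$ and $\psi_2=T(r_{\Delta'}-z_{\Delta'})$. Then

$$
\Gamma=\mathbb E[s_\Delta\psi_1]+\mathbb E[s_\Delta\psi_2]+\mathbb E[\kappa_a(g)s_{\Delta'}(g')].
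$$

The derivative of the last term is at most $Np(a)\Delta'/4\le C2^{-B}$ in absolute value, by (11).

For the other two terms, let $\psi$ be smooth with polynomial growth and put $F(x)=x\psi(x)\varphi(x)$. Differentiating cell by cell gives

$$
\Delta\,\partial_\Delta\mathbb E[s_\Delta\psi]=\mathbb E[s_\Delta\psi]+\Delta\sum_{|k|<K}F(k\Delta)-\int_{-a}^aF. \tag{15}
$$

For $\psi_1$, the right side is at most $C\|\psi_1\|_\infty$ in absolute value. The bound $|z_{\Delta'}|\le\Delta'/2$ and the Fourier series of $z_{\Delta'}$ give

$$
\|\psi_1\|_\infty\le\min\Big(\frac{\Delta'}2,\ \frac{\Delta'}\pi\sum_j\frac{e^{-2\pi^2j^2(1-\rho^2)/\Delta'^2}}j\Big)\le C\omega\,e^{-c(1-\rho^2)/\omega^2}.
$$

Dividing by $\Delta\asymp\omega$ gives the second term of (14).

For $\psi_2$, the last two terms of (15) form a midpoint-rule error, which is at most $\Delta\int|F'|$. The function $r_{\Delta'}-z_{\Delta'}$ is nondecreasing, so $\psi_2'\ge0$. Integration by parts and Hölder's inequality give

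$$
\int|F'|\le2\int|\psi_2|(1+x^2)\varphi\le C\|\psi_2\|_{3/2}.
$$

Moreover, $r_{\Delta'}-z_{\Delta'}$ vanishes on $[-a',a']$ and has $L^2$ norm at most $C\omega$. Hence $\|\psi_2\|_{3/2}\le C\omega\,p(a')^{1/6}\le C2^{-B}$. Since also $|\mathbb E[s_\Delta\psi_2]|\le\Delta\|\psi_2\|_1$, we obtain

$$
|\partial_\Delta\mathbb E[s_\Delta\psi_2]|\le C2^{-B}.
$$

This proves (14). The function $\Gamma$ is symmetric, so by (12) it varies by at most $C(\omega+\eta)\sqrt{t/D}$ on $I^2$.

**Step 5: Assembly.** We have the identity

$$
\hat\rho=\frac{\rho-\langle u,Y\rangle-\langle X,v\rangle+\langle u,v\rangle}{(1-\|u\|^2)(1-\|v\|^2)}. \tag{16}
$$

By Lemma 1, $\|u\|^2$ is within $C\omega\sqrt{t/D}$ of $(\mathbb E\|u\|)^2$. Also $\langle u,Y\rangle=\rho\|u\|^2+\sin\theta\,\langle u,W\rangle$, and (F1) gives $|\langle u,W\rangle|\le C\omega\sqrt{t/D}$. The same statements hold for $v$. Both factors of the denominator are at least $1/4$. Together with (13) and Step 4, this proves the proposition. ∎

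### C.3 Completing the Proof

Put $t_0=\log(4C_1)$ and $t_1=c_0\omega^2D$. It suffices to prove, for $t\ge t_0$, the radius in (2) with $\sqrt t$ in place of $\epsilon_0$ and failure probability $Ce^{-t}$. Indeed, (2) is trivial for $\epsilon_0\le2$, and otherwise we may take $t=\epsilon_0^2/2+C$.

**Case $t>t_1$.** Here $\omega\le C\sqrt{t/D}$. By Lemma 1, $\sigma\le C\sqrt{t/D}$, and $\|v\|\le C\sqrt{t/D}$ except with probability $Ce^{-t}$. Substitute

$$
\tau_o\tau_q\le\frac{C\|u\|\sqrt{t/D}}{\gamma_o\gamma_q},\qquad|m(\rho)-\rho|\le\sigma^2\le C\sigma\sqrt{t/D}
$$

into (5). This gives the required radius.

**Case $t_0\le t\le t_1$.** Let $\rho_0$ be a median of $\hat\rho$. The interval of Proposition 6 has probability at least $3/4$, so it contains $\rho_0$. With $R_0=C(\omega+\eta)/\sqrt D$, this gives

$$
\mathbb P\{|\hat\rho-\rho_0|>R_0\sqrt t\}\le C_1e^{-t}\qquad(t_0\le t\le t_1).
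$$

By (4), Lemma 1(iii) and $D^{-1/2}\le\omega$, we have $\|\hat\rho-\rho\|_2\le C\omega^2$. Hence also $\|\hat\rho-\rho_0\|_2\le C\omega^2$. Integrate the tail up to $t_1$ and use Cauchy–Schwarz beyond it:

$$
|m(\rho)-\rho_0|\le CR_0+C\omega^2e^{-t_1/2}\le CR_0+C\omega^2/\sqrt{t_1}\le CR_0 .
$$

So $|\hat\rho-m(\rho)|\le C(\omega+\eta)\sqrt{t/D}$ on the event of Proposition 6. On that event $\omega\le C\sqrt{1-\gamma_o^2}$, which gives the required radius. ∎

## D Proof of Theorem 2

### D.1 Orthogonal Pairs

Let $\rho=0$, so that $m(0)=0$. Put $\Xi(x)=w(x)\otimes x$. This function is even and has mean zero.

For a harmonic $f$ of degree $k$, the degree $k-1$ parts of $x_1f,\dots,x_Df$ have total squared norm $\frac{k}{2k+D-2}\|f\|_2^2$. Since $w$ has no degree-one part, the degree-two part of $\Xi$ has squared norm at most $3\sigma^2/(D+4)$.

Now $|G_2(0)|=1/(D-1)$, and $|G_k(0)|\le3/(D^2-1)$ for $k\ge4$. By (F2),

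$$
\big\|\mathbb E[\Xi(Y)\mid X]\big\|_2\le2\sigma D^{-3/2}.
$$

The cross terms in the square of (4) are

$$
L_1L_2=\langle X\otimes w(X),\Xi(Y)\rangle,\qquad L_1\langle w(X),w(Y)\rangle=\langle w(X)\otimes w(X),\Xi(Y)\rangle,
$$

together with the mirror image of the second. Dropping $\langle w(X),w(Y)\rangle^2$ and applying Cauchy–Schwarz gives

$$
\operatorname{Var}\hat\rho\ge\frac{2\sigma^2}{D-1}-\big(2\sigma+4(\mathbb E\tau_o^4)^{1/2}\big)\,2\sigma D^{-3/2}.
$$

With probability at least $c/N$, we have $|X_i|\le1/(2N\sqrt D)$, and then $|w_i(X)|\ge1/(2N\sqrt D)$. So $\sigma^2\ge cN^{-3}$, and Lemma 1(iii) gives $\mathbb E\tau_o^4\le C\omega^4\le C\sigma^2$. This proves the variance bound.

For $D\ge C4^B$, Proposition 6 applies with $t=t_0$ and gives $\sigma\ge c\omega$. ∎

### D.2 Nearly Parallel Pairs

Put $\epsilon=2^{-B}$, so that $D=\epsilon^{-5}$. The notation $\tilde O$ hides powers of $B$, and bounds on random quantities hold with probability $1-o(1)$.

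Apply Proposition 6 with $t=B$. Its interval $I$ does not depend on $\rho$ and has length $\tilde O(\epsilon^{5/2})$. Fix $\Delta_0\in I$ and take $\rho=1-\Delta_0^2$.

**Step 1: The estimate depends on the mismatch of the steps.** By (13) and (16), for a deterministic $\beta\ge1$,

$$
\hat\rho=\text{const}+\beta\,\Gamma(\hat\Delta,\hat\Delta')+\tilde O(\epsilon^{7/2}).
$$

Let $\Gamma_0=\mathbb E[z_\Delta(g)z_{\Delta'}(g')]$. Then

$$
\Gamma-\Gamma_0=\mathbb E[s_\Delta\psi_2]+\mathbb E[\kappa_a(g)s_{\Delta'}(g')]-\mathbb E[(z_\Delta-s_\Delta)\psi_1].
$$

The first two terms have $\Delta$-derivative $O(\epsilon)$, by Step 4 of Proposition 6. For the third, use the analogue of (15) over $|x|>a$. It bounds the derivative by $C\|\psi_1\|_\infty\varphi(a)/\Delta=\tilde O(\epsilon^2)$. By symmetry, $\Gamma-\Gamma_0$ varies by $\tilde O(\epsilon^{7/2})$ on $I^2$.

The Fourier series of the sawtooth gives

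$$
\Gamma_0=\frac{\Delta\Delta'}{2\pi^2}\sum_{j,k\ge1}\frac1{jk}\exp\Big(-2\pi^2\Big[\Big(\frac j\Delta-\frac k{\Delta'}\Big)^2+\frac{2\Delta_0^2jk}{\Delta\Delta'}\Big]\Big)+O(e^{-c/\epsilon}).
$$

On $I^2$ we have $|1/\Delta-1/\Delta'|=\tilde O(\epsilon^{1/2})$ and $\Delta\Delta'/\Delta_0^2=1+\tilde O(\epsilon^{3/2})$. If $j\ne k$, then either $jk\ge1/\epsilon$ or $|j/\Delta-k/\Delta'|\ge1/(2\Delta)$. So these terms total $O(e^{-c/\epsilon})$.

Expanding the diagonal terms to first order, with $c_1=\sum_{j\ge1}e^{-4\pi^2j^2}$, gives

$$
\hat\rho=\text{const}-\beta c_1\frac{(\hat\Delta-\hat\Delta')^2}{\Delta_0^2}+\tilde O(\epsilon^{7/2}). \tag{17}
$$

**Step 2: The steps differ.** We show that $|\hat\Delta-\hat\Delta'|\ge\epsilon^{2.6}$.

Obtain $(X,W)$ by Gram–Schmidt from independent standard Gaussian vectors $\mathbf g,\mathbf g^\perp$. Put $\mathbf g_\alpha=\cos\alpha\,\mathbf g+\sin\alpha\,\mathbf g^\perp$. Then $Y$ is a positive multiple of $\mathbf g_\alpha$ for a random $\alpha=\theta+\tilde O(\epsilon^{5/2})$.

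The optimal steps $\tilde\Delta,\tilde\Delta'$ of the unnormalized vectors $\mathbf g,\mathbf g_\alpha$ differ from $\hat\Delta,\hat\Delta'$ by $\tilde O(\epsilon^{7/2})$. They satisfy
$$\sum_i\ell_{\tilde\Delta}(g_i)=\sum_i\ell_{\tilde\Delta'}(g_{\alpha,i})=0.$$

Consider the class of differences $\ell_\Delta(g_\alpha)-\ell_{\Delta_0}(g_\theta)$, with $|\Delta-\Delta_0|$ and $|\alpha-\theta|$ at most $\tilde O(\epsilon^{5/2})$. Recall that $\ell_\Delta(x)=j(x-j\Delta)$, where $j=Q_\Delta(x)/\Delta$ and $|j|\le N/2$. We bound the envelope of this class in three cases.

- The event $\max(|g|,|g^\perp|)>B$ contributes $\tilde O(Ne^{-B^2/4})$ to its $L^2$ norm. Assume this event does not occur.
- If $g_\theta$ is farther than a suitable $\tilde O(\epsilon^{3/2})$ from all $N$ thresholds of $Q_{\Delta_0}$, then $j$ is unchanged. The difference is then $\tilde O(\epsilon^{1/2})$.
- Otherwise the difference is $\tilde O(1)$. This case has probability $\tilde O(\epsilon^{1/2})$.

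So the envelope has $L^2$ norm $\tilde O(\epsilon^{1/4})$. By symmetrization and (F3), the uniform deviation of the class is $\tilde O(\epsilon^{11/4})$. The same holds with both angles equal to zero.

For each fixed $\alpha$, we have $\mathbb E\ell_\Delta(g_\alpha)=-d'(\Delta)/2$. Subtracting the two estimating equations therefore gives

$$
d'(\tilde\Delta)-d'(\tilde\Delta')=\frac2D\sum_i\big[\ell_{\Delta_0}(g_i)-\ell_{\Delta_0}(g_{\theta,i})\big]+\tilde O(\epsilon^{11/4}).
$$

The summands are independent and centered. Their third absolute moment is at most $C(1+N^3p(N\Delta_0/2))=\tilde O(1/\epsilon)$.

Their variance is at least $c$. Indeed, since $\sin\theta\asymp\Delta_0$, with probability at least $c$ we have $g,g_\theta\in[1,2]$, $s_{\Delta_0}(g)\ge\Delta_0/4$ and $s_{\Delta_0}(g_\theta)\le0$. The summand is then at least $1/8$.

By the Berry–Esseen theorem, $|d'(\tilde\Delta)-d'(\tilde\Delta')|\ge\epsilon^{2.55}$ with probability $1-o(1)$. By Lemma 5 and (11), $d''=\tilde O(1)$ between these two points. Hence $|\hat\Delta-\hat\Delta'|\ge\epsilon^{2.6}$.

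**Step 3: Three equidistant vectors.** Take three unit vectors with pairwise inner product $\rho$, and encode them with the same rotation. Order their steps as $\Delta_1\le\Delta_2\le\Delta_3$. By Step 2,

$$
(\Delta_3-\Delta_1)^2-(\Delta_2-\Delta_1)^2\ge(\Delta_3-\Delta_2)^2\ge\epsilon^{5.2}.
$$

By (17), two of the three pairwise estimates differ by at least $c\,\epsilon^{3.2}/B$. For large $B$ this exceeds $2\epsilon^{13/4}$. So with probability $1-o(1)$, at least one estimate is farther than $\epsilon^{13/4}=2^{-3B/4}/\sqrt D$ from $m(\rho)$. The three estimates have the same law, so each fails with probability at least $1/3-o(1)$. ∎
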